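# How Many Points Should Be Sampled on a Misaligned Closed Curve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a smooth Jordan curve can be estimated from $T$ copies that are perturbed by stationary cyclic Gaussian noise, misaligned by a shift and a diffeomorphism of bounded distortion, and sampled at $n$ points each. The curves lie in the unit disc and have integer smoothness $s\ge2$ with constant $L$. The noise is continuously differentiable and its first harmonic does not vanish. For uniformly distributed shifts, the minimax Hausdorff risk is asymptotic to $F_sL(\log\log T/\log T)^s$ for every $n\ge1$, where $F_s$ is Favard's constant. Complete curves with known noise and no diffeomorphism give the same risk. For arbitrary fixed alignment parameters, this rate is attained if and only if $n$ is at least of order $\log T/\log\log T$. If the alignment may depend on the noise, and the noise spectrum has a polynomial lower bound, the rate is attained if and only if $n$ grows at least like a power of $T$.

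*Keywords & Phrases:* alignment, cyclic Gaussian process, Favard constant, Hausdorff distance, Jordan curve, method of moments, minimax risk.

## 1 Introduction

The outline of a lake, a cell or an organ is usually recorded as a list of boundary points. Repeated outlines differ for two reasons: the boundary fluctuates, and the lists start at different places and advance at different speeds. To estimate the underlying shape, one has to decide how many outlines to collect and how many points to mark on each.

Van Lieshout [12] models the fluctuations by a stationary cyclic Gaussian process and the misalignment by a shifted diffeomorphism. She derives the error distribution of a spectral mean for perfectly aligned curves and proposes to estimate the alignment by least squares. The accuracy attainable when the alignment is unknown is left open.

Related models give partial guidance. For shifted curves in white noise, polynomial rates are available when the shift density is known and has polynomially decaying Fourier coefficients [2], or when dense sampling averages the noise out [3]. For an unknown shift density, Bontemps and Gadat [4] obtain a logarithmic lower bound, but expect polynomial rates once the error is measured modulo shifts. Under general warping and amplitude variation of rank above one, even identifiability can fail [6]. With a single point per curve, the problem is one of manifold deconvolution. For possibly unbounded manifolds, Genovese et al. [9] place its risk between $(\log T)^{-1}$ and roughly $(\log T)^{-1/2}$. For compact supports and unknown noise, Capitao-Miniconi et al. [5] attain $(\log T)^{-1}$ up to powers of $\log\log T$.

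Here we find the minimax risk in the model of [12], for templates of integer smoothness $s\ge2$ and diffeomorphisms of bounded distortion (Definitions 1 and 2). Write
$$K(x)=\log x/\log\log x .$$
The answer depends on how the points are placed.

* If each list starts at a uniformly random parameter value, the risk is asymptotic to $F_sL\,K(T)^{-s}$ for every $n$. One point per curve, with unknown diffeomorphisms and unknown noise, is as good as the complete curve with known noise and no diffeomorphism.
* If the alignment parameters are arbitrary but fixed, the risk is of order $\min\{n,K(T)\}^{-s}$.
* If the points may be placed after inspecting the noisy curve, as in manual tracing, the risk is of order $K(\min\{n,T\})^{-s}$, provided that $\log n\ge(\log T)^{2/3}$.

Thus the best rate requires, respectively, one point, about $K(T)$ points, and a power of $T$ points per curve. The lower bounds assume noise in the first harmonic. The third also assumes a polynomial lower bound on the noise spectrum.

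The estimator does not align the curves. It matches moments, following the approach of Lindsay [13] and Wu and Yang [15] to Gaussian mixtures; controlling an unknown variance through positivity is an idea of [13]. As in Donoho [8], the constant comes from an extremal problem, in our case the Bohr–Favard inequality. The lower bounds use templates whose low order moments agree, as in [1], and the Bessel coefficients of the first harmonic, which also occur in [4]. For manually placed points we couple two noisy curves so that they cross near every sampling position.

Section 2 collects facts on curves, polynomials and cyclic Gaussian processes. Section 3 states the model, constructs the estimator and bounds its error. The main results, Theorems 3–5, are in Section 4. We end with a discussion.

## 2 Noisy curves

We identify $\mathbb R^2$ with $\mathbb C$. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $B_r$ for the closed disc of radius $r$ about the origin, and $d_H$ for the Hausdorff distance. For a function on $\mathbb T$, $\|f\|_\gamma$ is the larger of $\sup|f|$ and the Hölder constant of exponent $\gamma$. Positive constants $c,C$ may change from line to line. They never depend on the integers $k,m,n,T$.

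### 2.1 Planar curves

Fix an integer $s\ge2$ and numbers $L>0$ and $A\ge2$. We use the same symbol for a curve and its image.

**Definition 1.** The class $\mathcal G=\mathcal G(s,L,A)$ consists of the injective, anticlockwise $C^1$ maps $\Gamma:\mathbb T\to B_1$ such that

* (G1) $\|\log|\Gamma'|\,\|_{1/2}\le A$;
* (G2) any two points $z,z'\in\Gamma$ are joined by an arc of length at most $A|z-z'|$;
* (G3) the parametrisation by arc length $\ell$ has a Lipschitz derivative of order $s-1$, and the curvature $\kappa$ satisfies $|(d/d\ell)^{s-2}(\kappa-1)|\le L$ almost everywhere.

Subtracting $1$ in (G3) matters only for $s=2$. The *frame* at $z\in\Gamma$ is the positively oriented orthonormal coordinate system $(x,y)$ with origin $z$ and $x$-axis in the direction of travel.

**Lemma 1.** *There are $r\in(0,1)$, $C$ and $D_0>0$, depending only on $s,L,A$, such that the following hold for $\Gamma\in\mathcal G$ in the frame at any $z\in\Gamma$.*

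*(a) The set $\Gamma\cap[-r,r]^2$ is the graph of a function $f$ on $[-r,r]$ whose derivatives up to order $s$ are bounded by $C$. For $|y|\le r$, the only point of $\Gamma$ nearest to $(0,y)$ is $z$.*

*(b) If $\tilde\Gamma\in\mathcal G$ and $D=d_H(\Gamma,\tilde\Gamma)\le D_0$, then $\tilde\Gamma\cap[-r,r]^2$ is the graph of a function $g$ with the same bounds, traversed from left to right. Moreover $|g-f|\le2D$, and $g^{(j)}-f^{(j)}=o(1)$ for $j<s$.*

*(c) If a non-empty set $\mathcal C\subset\mathcal G$ has Hausdorff diameter at most $D\le D_0$, then some Jordan curve lies within distance $(1+o(1))D/2$ of every member of $\mathcal C$.*

*The $o(1)$ terms refer to $D\to0$ and are uniform.*

**Proof:** By (G1), the length of $\Gamma$ lies between $2\pi e^{-A}$ and $2\pi e^A$. The curvature integrates to $2\pi$ and its derivatives integrate to zero. Hence (G3) bounds $\kappa$ and its derivatives up to order $s-2$.

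By (G2), the points of $\Gamma$ within distance $4r$ of $z$ lie on the arc extending $4Ar$ to either side of $z$. For small $r$, the tangent on this arc deviates from that at $z$ by an angle of at most $1/10$. The arc is therefore a graph, with slope at most $1/4$ and bounded derivatives, over any axis within angle $1/10$ of the tangent. This gives the first claim of (a). The second follows from $|f(x)|\le Cx^2$ when $2Cr<1$.

For (b), let $\tilde z\in\tilde\Gamma$ be nearest to $z$. Both $z$ and the point of $\Gamma$ at arc distance $\sqrt D$ from it lie within $CD$ of the tangent line at $\tilde z$. The two tangent lines thus make an angle $O(\sqrt D)$, and $\tilde\Gamma$ is locally a graph of slope at most $1/4$ over the $x$-axis. It follows that $|g-f|\le2D$. The Landau–Kolmogorov inequality gives the claim on derivatives.

Consequently, each normal segment of $\Gamma$ meets $\tilde\Gamma$ exactly once, at an angle close to $\pi/2$. Every point of $\tilde\Gamma$ lies on the normal through its nearest point on $\Gamma$. So $\tilde\Gamma=\{z+u(z)\nu(z):z\in\Gamma\}$, where $\nu$ is the unit normal and the height $u$ has a bounded Lipschitz constant. By (a), the curves with heights $tu$, $0\le t\le1$, are all Jordan curves. Hence the orientations agree.

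For (c), fix $\Gamma\in\mathcal C$ and represent all members of $\mathcal C$ by their heights. Close to a given normal they are graphs of slope $o(1)$, so any two heights differ by at most $(1+o(1))D$. The pointwise midrange $(\sup u+\inf u)/2$ is Lipschitz and is the height of the required curve. $\square$

### 2.2 Polynomials and spectral gaps

Let $\mathcal E$ be the $2\pi$-periodic, mean zero, $s$-fold primitive of $\operatorname{sign}(\sin\theta)$, translated so that its maximum is at $0$. Then $\mathcal E(\theta+\pi)=-\mathcal E(\theta)$, $\mathcal E(\pi/2)=0$, and $\mathcal E(0)$ is *Favard's constant*
$$F_s=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^{j(s+1)}}{(2j+1)^{s+1}} .$$
For instance, $F_2=\pi^2/8$ and $F_3=\pi^3/24$. We use three classical results.

* **Bohr–Favard** [11]. Let $u:\mathbb R\to\mathbb R$ be bounded, with Lipschitz derivative of order $s-1$. Suppose that $\int uq=0$ for every real Schwartz function $q$ whose Fourier transform is supported in $(-\omega,\omega)$. Then $\sup|u|\le F_s\,\omega^{-s}\operatorname{ess\,sup}|u^{(s)}|$.
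* **Jackson** [14]. A function on a square whose weak derivatives up to order $s$ are bounded by one is uniformly within $Cm^{-s}$ of a polynomial of total degree at most $m$.
* **V. Markov** [14]. A univariate polynomial $Q$ of degree at most $m$ satisfies $|Q^{(j)}(0)|\le m^j\sup_{[-1,1]}|Q|$.

Let $\mathcal P_m$ be the space of real polynomials on $\mathbb R^2$ of total degree at most $m$. Fix $\rho\in(1,2)$ and set $\|P\|=\sup_{B_\rho}|P|$. Markov's inequality, applied in each variable on a small square about $z$, gives
$$|\partial^aP(z)|\le(Cm)^{|a|}\|P\|,\qquad z\in B_1,\ P\in\mathcal P_m, \tag{1}$$
where $C$ depends on $\rho$.

The operators $H_v=\exp(v\Delta/2)$, $v\in\mathbb R$, form a group on $\mathcal P_m$. For $v\ge0$ we have $H_vP(z)=\mathbb EP(z+\sqrt vZ)$, with $Z$ standard normal in $\mathbb R^2$. We shall use the basis
$$e_a(x,y)=m^{-|a|/2}x^{a_1}y^{a_2},\qquad|a|=a_1+a_2\le m .$$
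Write $|P|_1$ for the sum of the absolute coefficients of $P$ in this basis. Then $|\Delta P|_1\le m|P|_1$. Together with (1) at $z=0$, this gives
$$|H_vP|_1\le e^{|v|m/2}\,C^m\,m^{m/2}\,\|P\|. \tag{2}$$

At scale $1/m$, polynomials can imitate band-limited functions.

**Lemma 2.** *Let $q$ be a real Schwartz function with Fourier transform supported in $[-\omega,\omega]$. For every $m$ and $|x_0|\le1$ there is a polynomial $Q$ of degree at most $\rho\omega m$, bounded by $C$ on $[-\rho,\rho]$, such that for every $M$*
$$|Q^{(j)}(x)|\le C_M\,m^j(1+m|x-x_0|)^{-M},\qquad|x|\le1,\ j=0,1,2 .$$
*As $m\to\infty$, $Q(x_0+\xi/m)\to q(\xi)$ locally uniformly in $\xi$. All statements are uniform in $x_0$.*

**Proof:** Write $x=\rho\cos\phi$ and $x_0=\rho\cos\phi_0$ with angles in $[0,\pi]$. Put $\Lambda=m\rho\sin\phi_0\asymp m$. By Poisson summation,
$$G(\phi)=\sum_{l\in\mathbb Z}q\big(\Lambda(\phi_0-\phi+2\pi l)\big)$$
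is a trigonometric polynomial of degree at most $\Lambda\omega$. Define $Q(\rho\cos\phi)=G(\phi)+G(-\phi)$.

Since $\phi_0$ stays away from $0$ and $\pi$, this expression equals $q(\Lambda(\phi_0-\phi))$ on $[0,\pi]$ up to a remainder which, with its derivatives, is smaller than every power of $1/m$. The claims follow because $\phi$ is a smooth function of $x$ near $[-1,1]$ and $\Lambda(\phi_0-\phi)\to\xi$ at $x=x_0+\xi/m$. $\square$

### 2.3 Stationary cyclic Gaussian processes

The noise in [12] has two independent, mean zero components with covariance function $\sum_{j\ge0}\sigma_j^2\cos(j\theta)$. In complex notation,
$$N(\theta)=\sum_{j\in\mathbb Z}Z_je^{ij\theta}. \tag{3}$$
The $Z_j$ are independent circular complex normal variables, with $\mathbb E|Z_j|^2=\sigma_{|j|}^2$ for $j\ne0$ and $\mathbb E|Z_0|^2=2\sigma_0^2$.

Fix $\beta\in(0,1]$ and $S>0$. Throughout, $\Sigma$ is a non-empty set of spectra satisfying
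$$\sigma_0^2+\sum_{j\ge1}j^{2+2\beta}\sigma_j^2\le S . \tag{4}$$
This is a uniform version of the smoothness assumption in [12]. The set $\Sigma$ may be a singleton, in which case the noise is known, or it may contain all such spectra.

Under (4), $\mathbb E|N'(\theta)-N'(\eta)|^2\le C|\theta-\eta|^{2\beta}$. By Kolmogorov's criterion and Gaussian concentration, $N$ has a $C^1$ version with
$$\mathbb P\big(\sup|N|+\|N'\|_{\beta/2}>x\big)\le Ce^{-x^2/C}, \tag{5}$$
where $C$ depends only on $\beta$ and $S$. The vector $N(\theta)$ has covariance matrix $vI_2$, with $v=\sum_{j\ge0}\sigma_j^2\le S$. By stationarity it is independent of $N'(\theta)$, as in the derivation of Rice's formula [7].

In Section 4.3 we also need a spectrum for which, with some $c_0,p>0$,
$$\sigma_j^2\ge c_0j^{-2p},\qquad j\ge1 . \tag{6}$$

**Example 1.** The generalised $p$-order model [10] has $\sigma_j^2\asymp j^{-2p}$ for $j\ge2$. If $p>3/2$ and $\sigma_1>0$, it satisfies (6), and it satisfies (4) for $\beta<p-3/2$ and suitable $S$.

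## 3 Curve estimation

### 3.1 Data model

Let $\Phi$ be the set of orientation preserving $C^1$ diffeomorphisms $\varphi$ of $\mathbb T$ that fix $\pi$ and have *bounded distortion*, that is, $\|\log\varphi'\|_{1/2}\le A$.

**Definition 2.** Let $\Gamma\in\mathcal G$, and let $N_1,\dots,N_T$ be independent copies of (3) with spectrum in $\Sigma$. For $\alpha_t\in\mathbb T$, $\varphi_t\in\Phi$ and $\theta_l=2\pi l/n$, the data are
$$X_t^l=(\Gamma+N_t)\big(\varphi_t(\theta_l-\alpha_t)\big),\qquad l=1,\dots,n,\quad t=1,\dots,T .$$
The design is called

* *random* if the $\varphi_t$ are deterministic and the $\alpha_t$ are uniform, independent of each other and of the noise;
* *fixed* if all $\alpha_t$ and $\varphi_t$ are deterministic;
* *adaptive* if the $\alpha_t$ and $\varphi_t$ are arbitrary random elements, which may depend on the noise.

The minimax risks $\mathcal R_{\rm ran}$, $\mathcal R_{\rm fix}$ and $\mathcal R_{\rm ad}$ are the values of
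$$\inf_{\hat\Gamma}\ \sup\ \mathbb E\,d_H(\hat\Gamma,\Gamma).$$
The infimum is over estimators whose values are non-empty compact sets. The supremum is over $\mathcal G$, $\Sigma$ and all designs of the given type.

As a benchmark, let $\mathcal R_{\rm full}(T)$ be the minimax risk when the complete functions $\theta\mapsto(\Gamma+N_t)(\theta-\alpha_t)$ are observed, with $\alpha_t$ as in the random design. Then
$$\mathcal R_{\rm full}(T)\le\mathcal R_{\rm ran}(n,T)\le\mathcal R_{\rm fix}(n,T)\le\mathcal R_{\rm ad}(n,T). \tag{7}$$

### 3.2 Recovery from moments

For each design, the pooled points resemble a sample from a blurred measure on $\Gamma$. We first describe the measures that arise.

Fix a constant $A_1$, large enough in terms of $A$ and $S$. Let $\mathcal M(\Gamma,h)$ consist of the positive measures $\mu$ on $\Gamma$ for which there is a function $\lambda:\Gamma\to[1/A_1,A_1]$ such that
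$$|\lambda(z)-\lambda(z')|\le A_1|z-z'|^{1/2}\quad\text{and}\quad\Big|\mu(I)-\int_I\lambda\,d\ell\Big|\le h$$
for all $z,z'\in\Gamma$ and all arcs $I$, including $\Gamma$ itself. We write $\mu(P)=\int P\,d\mu$.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $m_\epsilon$ and $c_\epsilon>0$ with the following property. Let $m\ge m_\epsilon$ and $\eta=m^{-(1+\epsilon)m/2}$. Suppose that $\Gamma,\tilde\Gamma\in\mathcal G$, $\mu\in\mathcal M(\Gamma,c_\epsilon/m)$, $\tilde\mu\in\mathcal M(\tilde\Gamma,c_\epsilon/m)$ and $v,\tilde v\in[0,S]$ satisfy*
$$|\mu(H_ve_a)-\tilde\mu(H_{\tilde v}e_a)|\le2\eta,\qquad|a|\le m .$$
*Then*
$$d_H(\Gamma,\tilde\Gamma)\le2F_sL\Big(\frac{1+2\epsilon}{m}\Big)^s .$$

Neither the sampling densities nor the noise variances enter the bound.

**Proof:** If the claim fails, there is a sequence of counterexamples with $m\to\infty$ and with measures in $\mathcal M(\cdot,h)$, where $h=o(1/m)$. Put $D=d_H(\Gamma,\tilde\Gamma)$ and $\rho=1+\epsilon$. We pass to subsequences freely, and may assume that
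$$m^sD\to D_*\in\big[\,2F_sL(1+2\epsilon)^s,\ \infty\,\big]. \tag{8}$$

*Step 1: the variances are close.* Say $\delta=v-\tilde v\ge0$. Expand $H_{-\tilde v}P$ in the basis $(e_a)$ and use (2). For large $m$,
$$|\mu(H_\delta P)-\tilde\mu(P)|\le C^mm^{-\epsilon m/2}\|P\|\le m^{-2s}\|P\|,\qquad P\in\mathcal P_m . \tag{9}$$

Choose boundedly many points on $\tilde\Gamma$, spaced at most $r/2$ apart in arc length. In the frame at the $j$-th point, let $g_j$ be the local graph. Let $\chi_j$ be a fixed smooth cut-off with values in $[0,1]$, equal to one on $[-r/2,r/2]^2$ and supported in $[-r,r]^2$. The functions
$$G_j=\chi_j\cdot(y-g_j(x)),\quad j\ge1,\qquad G_0=\prod_{j\ge1}(1-\chi_j)$$
vanish on $\tilde\Gamma$ and have bounded derivatives up to order $s$. At any point, either some $\chi_j\ge1/2$ or $G_0\ge c$. Hence $\sum_jG_j^2\ge c\operatorname{dist}(\cdot,\tilde\Gamma)^2$ on $B_2$.

Replace each $G_j$ by a Jackson approximation of degree at most $m/2$ on $[-2,2]^2$, and let $P$ be the sum of their squares. Then $P\ge0$ everywhere, $\|P\|\le C$, $P\le Cm^{-2s}$ on $\tilde\Gamma$, and
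$$P\ge c\operatorname{dist}(\cdot,\tilde\Gamma)^2-Cm^{-2s}\quad\text{on }B_2 .$$

Let $z\in B_1$ and $r_1=r\sqrt{\delta/S}$. The disc of radius $r_1$ about $z$ contains a disc of radius $r_1/8$ at distance at least $r_1/8$ from $\tilde\Gamma$. Indeed, centre it at $z$ if $\operatorname{dist}(z,\tilde\Gamma)\ge r_1/4$. Otherwise move a distance $r_1/4$ along the normal from the nearest point of $\tilde\Gamma$, and apply Lemma 1(a).

The vector $z+\sqrt\delta Z$ falls in the small disc with probability at least $c$. Therefore $H_\delta P\ge c\delta-Cm^{-2s}$ on $B_1$. The total masses of $\mu$ and $\tilde\mu$ are bounded above and below, so (9) yields $\delta\le Cm^{-2s}$.

Now take any $P\in\mathcal P_m$. By (1), on $B_1$,
$$|H_\delta P-P-\tfrac\delta2\Delta P|\le C\delta^2m^4\|P\|\le Cm^{-2s}\|P\|,$$
since $s\ge2$. Thus (9) gives
$$|\mu(P)-\tilde\mu(P)|\le Cm^{-2s}\big\{\|P\|+(\mu+\tilde\mu)(|\Delta P|)\big\}. \tag{10}$$
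This inequality is symmetric in the two curves, and it is all we use below.

*Step 2: the measures agree at scale $1/m$.* By symmetry, assume $D=\operatorname{dist}(z_0,\tilde\Gamma)$ for some $z_0\in\Gamma$. Work in the frame at $z_0$. Let $\mu_m$ and $\tilde\mu_m$ be the images of $m\mu$ and $m\tilde\mu$ under $(x,y)\mapsto(mx,my)$. By (G2), they give mass at most $C(1+t)$ to the disc of radius $t$ about the origin. Hence we may pass to the limit in integrals of locally uniformly convergent continuous functions that are dominated by $C(1+|\cdot|)^{-2}$.

Since $mh\to0$ and the densities are equicontinuous, $\mu_m$ converges vaguely to $\lambda_0$ times length on the $x$-axis, for some $\lambda_0>0$. If $mD\to\infty$, then $\tilde\mu_m\to0$. Otherwise, by Lemma 1(b), $\tilde\mu_m$ converges to $\tilde\lambda_0$ times length on a horizontal line $y=y_0$.

Let $q_1,q_2$ be as in Lemma 2, with bandwidths satisfying $\rho(\omega_1+\omega_2)<1$ and with $q_2(0)=1$. Apply that lemma in the two directions of the frame. We obtain polynomials $Q_1(x)$ and $Q_2(y)$, bounded on $B_\rho$, with $Q_j(\xi/m)\to q_j(\xi)$.

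For $P=Q_1Q_2$, the expression in braces in (10) is $O(m)$. So $m\{\mu(P)-\tilde\mu(P)\}\to0$. Taking $\int q_1\ne0$ excludes the case $\tilde\mu_m\to0$ and gives $\lambda_0=\tilde\lambda_0\,q_2(y_0)$. If $y_0\ne0$, replacing $q_2(y)$ by $(1-y/y_0)q_2(y)$ leads to a contradiction. Hence $y_0=0$ and $\tilde\lambda_0=\lambda_0$. In particular, $D\to0$.

*Step 3: the difference of the curves has a spectral gap.* Let $f,g$ be the graphs of Lemma 1, and let $f_0$ be the Taylor polynomial of $f$ at $0$ of degree $s-1$. For $|\xi|\le rm$ put
$$w_m(\xi)=\frac{(f-f_0)(\xi/m)}{D},\qquad u_m(\xi)=\frac{(g-f)(\xi/m)}{D}.$$
By (8) and Lemma 1, $|w_m(\xi)|\le C|\xi|^s$, $|u_m|\le2$ and $|u_m(0)|\ge1$. Both functions have bounded derivatives of order $s$. We may therefore assume that $w_m\to w$ and $u_m\to u$ locally uniformly, together with their derivatives of order below $s$.

Take $P=(y-f_0(x))Q_1(x)Q_2(y)$, which lies in $\mathcal P_m$ for large $m$. We have $\|P\|\le C$. Since $|y-f_0(x)|\le C|z-z_0|$, Lemma 2 gives
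$$|\Delta P(z)|\le Cm(1+m|z-z_0|)^{-2},\qquad z\in B_1 .$$
The expression in braces in (10) is now bounded. Consequently,
$$\frac mD\,|\mu(P)-\tilde\mu(P)|\le\frac{Cm^{1-2s}}{D}\to0 .$$

On the part of $B_1$ outside $[-r,r]^2$, $P$ is smaller than every power of $1/m$. Inside the square, $(y-f_0(x))/D$ equals $w_m(mx)$ on $\Gamma$ and $(w_m+u_m)(mx)$ on $\tilde\Gamma$. By Step 2,
$$\frac mD\,\mu(P)\to\lambda_0\int wq_1,\qquad\frac mD\,\tilde\mu(P)\to\lambda_0\int(w+u)q_1 .$$
Thus $\int uq_1=0$. As $\omega_2$ may be arbitrarily small, this holds for every $q_1$ with spectrum in $(-1/\rho,1/\rho)$.

*Step 4: the constant.* Along a graph traversed from left to right,
$$(d/d\ell)^{s-2}\kappa=f^{(s)}(1+f'^2)^{-(s+1)/2}+\Psi(f',\dots,f^{(s-1)})$$
for a fixed smooth function $\Psi$. For $x=O(1/m)$, the slopes of $f$ and $g$ tend to zero, and their derivatives of order below $s$ differ by $o(1)$. So (G3) gives $|g^{(s)}-f^{(s)}|\le2L+o(1)$ almost everywhere in this range. Hence $|u^{(s)}|\le2L/D_*$. By the Bohr–Favard inequality,
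$$1\le|u(0)|\le2F_sL(1+\epsilon)^s/D_* ,$$
which contradicts (8). $\square$

### 3.3 The estimator

Give the point $X_t^l$ weight $w_t^l=1/n$ in a random or fixed design. In an adaptive design use the chord length $w_t^l=|X_t^{l+1}-X_t^l|$, where $X_t^{n+1}=X_t^1$. Fix $\epsilon\in(0,1)$ and $m\ge m_\epsilon$, and compute
$$\hat e_a=\frac1T\sum_{t=1}^T\sum_{l=1}^nw_t^l\,e_a(X_t^l),\qquad|a|\le m .$$
Round each $\hat e_a$ to a nearest multiple $\bar e_a$ of $\eta$. Let $\mathcal C$ be the set of curves $\tilde\Gamma\in\mathcal G$ for which some $\tilde\mu\in\mathcal M(\tilde\Gamma,c_\epsilon/m)$ and $\tilde v\in[0,S]$ satisfy
$$|\bar e_a-\tilde\mu(H_{\tilde v}e_a)|\le\eta,\qquad|a|\le m .$$

Theorem 1 bounds the diameter of $\mathcal C$. After enlarging $m_\epsilon$, Lemma 1(c) provides a Jordan curve $\hat\Gamma$ within $F_sL(1+3\epsilon)^sm^{-s}$ of every member of $\mathcal C$. If $\mathcal C$ is empty, let $\hat\Gamma$ be the unit circle. This estimator is measurable, being a function of the countably valued statistic $(\bar e_a)$.

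**Theorem 2.** *Put $T_*=T$ for random and fixed designs, and $T_*=\min\{T,n^\beta\}$ for adaptive ones. Let $m_\epsilon\le m\le(1-\epsilon)K(T_*)$. For fixed designs assume also $m\le c_\epsilon n$. Then, for all sufficiently large $T_*$,*
$$\mathbb E\,d_H(\hat\Gamma,\Gamma)\le F_sL\Big(\frac{1+3\epsilon}{m}\Big)^s+T_*^{-\epsilon^2/3},$$
*uniformly over $\mathcal G$, $\Sigma$ and the designs of the given type.*

**Proof:** We first show that for some deterministic $\mu\in\mathcal M(\Gamma,c_\epsilon/m)$,
$$\mathbb E|\hat e_a-\mu(H_ve_a)|\le C^mT_*^{-1/2},\qquad|a|\le m . \tag{11}$$
Write $Y=\Gamma+N_t$ and $\Xi=1+\sup|Y|+\|Y'\|_{\beta/2}$. Along $Y$, both $e_a$ and its gradient are bounded by $\Theta=\sqrt m\max\{1,\Xi/\sqrt m\}^m$. Since $\|\Gamma'\|_{1/2}\le C$, (5) gives $\mathbb E(\Theta\Xi^2)^2\le C^m$.

For a random or fixed design, let $\mu$ be the average over $t$ and $l$ of the laws of $\Gamma(\varphi_t(\theta_l-\alpha_t))$. Then $\mathbb E\hat e_a=\mu(H_ve_a)$, and the variance is at most $C^m/T$. In a random design, $\mu$ has the arc length density
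$$\lambda(\Gamma(\tau))=\frac1T\sum_{t=1}^T\frac{(\varphi_t^{-1})'(\tau)}{2\pi|\Gamma'(\tau)|}.$$
By (G1), (G2) and the definition of $\Phi$, it belongs to $\mathcal M(\Gamma,0)$. The fraction of grid points in an arc of $\mathbb T$ differs from the relative length of that arc by at most $1/n$. So in a fixed design $\mu\in\mathcal M(\Gamma,1/n)$, with the same $\lambda$.

In an adaptive design, consecutive sampling times bound an interval $I$ of length at most $2\pi e^A/n$. The chord length differs from $\int_I|Y'|$ by at most $\Xi|I|^{1+\beta/2}$, and $e_a(Y)$ varies on $I$ by at most $\Theta\Xi|I|$. Wherever the points are placed, it follows that
$$\Big|\sum_lw_t^le_a(X_t^l)-\int_{\mathbb T}e_a(Y)|Y'|\,d\theta\Big|\le C\Theta\Xi^2n^{-\beta/2}.$$
The integrals are independent for different $t$ and have variance at most $C^m$. Since $N(\theta)$ and $N'(\theta)$ are independent, their mean is
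$$\int_{\mathbb T}H_ve_a(\Gamma(\theta))\,\zeta(|\Gamma'(\theta)|)\,d\theta,\qquad\zeta(x)=\mathbb E|x+N'(0)| .$$
The function $\zeta$ is $1$-Lipschitz and $x\le\zeta(x)\le x+\sqrt{2S}$. Hence the mean equals $\mu(H_ve_a)$ for a measure $\mu\in\mathcal M(\Gamma,0)$. This proves (11).

If all errors in (11) are at most $\eta/2$, then $\Gamma\in\mathcal C$. Now $m\log m\le(1-\epsilon)\log T_*$ and $C^m=T_*^{o(1)}$. By Markov's inequality,
$$\mathbb P(\Gamma\notin\mathcal C)\le2(m+1)^2C^m\,T_*^{-1/2}\eta^{-1}\le T_*^{-\epsilon^2/2+o(1)} .$$
The loss is bounded, so the result follows. $\square$

## 4 Alignment

We now show that these bounds cannot be improved. We use Le Cam's inequality: if two admissible models with templates $\Gamma_\pm$ give data laws at total variation distance $\tau$, then the minimax risk is at least $(1-\tau)\,d_H(\Gamma_+,\Gamma_-)/2$.

The templates are obtained by adding a horizontal ripple to a base curve:
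$$\Gamma_\pm(\theta)=\Gamma_0(\theta)\pm bk^{-s}\mathcal E(k\theta),\qquad k\in\mathbb N . \tag{12}$$

**Lemma 3.** *Let $\Gamma_0\in\mathcal G(s,L_0,A_0)$ be a trigonometric polynomial with values in the open unit disc, where $L_0<L$ and $A_0<A$. Let $0<b<(L-L_0)\min|\Gamma_0'|^s$. Then $\Gamma_\pm\in\mathcal G$ for large $k$, and*
$$d_H(\Gamma_+,\Gamma_-)\ge(2-o(1))\,bF_sk^{-s}.$$

**Proof:** The ripple tends to zero in $C^{s-1}$, and its derivative of order $s$ has modulus $b$. Chords and arcs therefore change by a factor $1+o(1)$, which gives injectivity and (G2). The function $\log|\Gamma_\pm'|-\log|\Gamma_0'|$ is $O(1/k)$ and has a bounded Lipschitz constant, which gives (G1).

The derivative $(d/d\ell)^{s-2}\kappa$ equals $|\Gamma'|^{-s}$ times the normal component of $\Gamma^{(s)}$, plus a smooth function of lower derivatives. It thus changes by at most $b\,(\min|\Gamma_0'|)^{-s}+o(1)$. This gives (G3).

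Choose a parameter value at which $\Gamma_0$ has a vertical tangent, and let $\theta^*$ be a nearest multiple of $2\pi/k$. If $\Gamma_-(\theta)$ is nearest to $\Gamma_+(\theta^*)$, then $\theta-\theta^*=O(k^{-s})$. Between these two values, $\operatorname{Re}\Gamma_-'=o(1)$. Hence the real parts of the two points differ by $(2bF_s+o(1))k^{-s}$. $\square$

Unless stated otherwise, we take $\Gamma_0(\theta)=Re^{i\theta}$ with $R<1$. For $R$ close to one, it satisfies (G1)–(G3) with $L_0=1/R-1$ and $A_0=\pi/2$. So any $b<L$ is allowed for a suitable $R$.

### 4.1 Random shifts

Fix a spectrum with $\sigma_1>0$, and let $U$ be uniform on $\mathbb T$ and independent of $N$. By stationarity, $N(\cdot+U)$ is independent of $U$ and has the law of $N$. Hence $(\Gamma_\pm+N)(\cdot+U)$ is distributed as
$$We^{i\theta}+bk^{-s}\mathcal E(k\theta+V_\pm)+\sum_{j\ne1}Z_je^{ij\theta}, \tag{13}$$
where $W=Re^{iU}+Z_1$, $V_+=kU$ and $V_-=kU+\pi$ modulo $2\pi$.

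The sign enters only through the dependence between $W$ and the phase $V_\pm$. The ripple may be perfectly visible, but the noise in the first harmonic hides its position on the template.

**Lemma 4.** *Given $W$, let $p_\pm$ be the density of $V_\pm$ with respect to the uniform law, and put $x=|W|/\sigma_1^2$. Then*
$$\sup|p_\pm-1|\le2\sum_{j\ge k}\frac{x^j}{j!},\qquad\mathbb E\,\frac1{2\pi}\int_{\mathbb T}(p_\pm-1)^2\le\frac{C^k}{k!}.$$

**Proof:** Given $W$, the density of $U$ is proportional to $\exp\{2Rx\cos(u-\arg W)\}$. For $j\ge1$, the coefficient $c_j=\mathbb E(e^{ijU}\mid W)$ therefore has modulus $I_j(2Rx)/I_0(2Rx)$, where
$$I_j(2y)=\sum_{l\ge0}\frac{y^{2l+j}}{l!\,(l+j)!}\le\frac{y^j}{j!}\,I_0(2y).$$
So $|c_j|\le x^j/j!$. The non-constant Fourier coefficients of $p_\pm$ have moduli $|c_k|,|c_{2k}|,\dots$, each occurring twice. This gives the first bound. The second follows from Parseval's identity and $\mathbb Ex^{2j}\le C^jj!$. $\square$

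**Theorem 3.** *Suppose that $\Sigma$ contains a spectrum with $\sigma_1>0$. Then, for every sequence $n=n(T)\ge1$, as $T\to\infty$,*
$$\mathcal R_{\rm ran}(n,T)\ \sim\ \mathcal R_{\rm full}(T)\ \sim\ F_sL\Big(\frac{\log\log T}{\log T}\Big)^s .$$
*The risk is attained asymptotically by estimators whose values are Jordan curves.*

For comparison, the average of $T$ complete, perfectly aligned curves has risk $O(T^{-1/2})$. The whole loss is therefore caused by the unknown starting points. Discretisation, the diffeomorphisms and ignorance of the spectrum add nothing to first order.

**Proof:** For the upper bound, apply Theorem 2 with $m=\lfloor(1-\epsilon)K(T)\rfloor$ and let $\epsilon\downarrow0$.

For the lower bound, take $k=\lceil(1+\epsilon)K(T)\rceil$ in (12). Then $C^k/k!=T^{-1-\epsilon+o(1)}$. Consider the reference law under which the phase is uniform and independent of $W$. By Lemma 4, the $\chi^2$ divergence of $T$ independent copies of $(W,V_\pm)$ from $T$ copies of the reference law is at most
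$$(1+C^k/k!)^T-1\to0 .$$
By (13), the total variation distance between the two laws of the complete curves tends to zero. Le Cam's inequality and Lemma 3 give
$$\liminf_{T\to\infty}K(T)^s\,\mathcal R_{\rm full}(T)\ge bF_s(1+\epsilon)^{-s}.$$
Let $b\uparrow L$ and $\epsilon\downarrow0$, and use (7). $\square$

The circle determines the constant, but the slow rate also occurs near other templates.

**Lemma 5.** *Let $\Gamma_0$ be as in Lemma 3, of degree $d$, and suppose that $\sigma_1,\dots,\sigma_d>0$. For a suitable $k\asymp K(T)$, every estimator based on $T$ complete, uniformly shifted curves has risk at least $cK(T)^{-s}$ at one of the two templates (12), for all large $T$.*

**Proof:** Let $W$ now be the vector of Fourier coefficients of orders $0<|j|\le d$ of $(\Gamma_0+N)(\cdot+U)$. Given $W$, the log density of $U$ is, up to a constant, a trigonometric polynomial of degree at most $d$ with coefficients bounded by $C|W|$. Moving the contour of integration to $\operatorname{Im}u=y>0$ gives
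$$|c_j|\le\exp(-jy+C|W|e^{dy}).$$
With $e^{2dy}=\log T$, we obtain $\mathbb E|c_j|^2\le T^Ce^{-2jy}$. If $k$ is a large enough multiple of $K(T)$, the sum over $j\ge k$ is $o(1/T)$. Conclude as in the proof of Theorem 3. $\square$

### 4.2 Fixed alignment parameters

When the shifts are arbitrary, every curve may be sampled at the same places. The grid must then be fine enough to see the ripple.

**Theorem 4.** *Suppose that $\Sigma$ contains a spectrum with $\sigma_1>0$. For large $T$, uniformly in $n\ge1$,*
$$\mathcal R_{\rm fix}(n,T)\asymp\min\{n,K(T)\}^{-s}.$$
*If $n/K(T)\to\infty$, then $\mathcal R_{\rm fix}(n,T)\sim F_sL\,K(T)^{-s}$.*

**Proof:** Apply Theorem 2 with $m=\lfloor\min\{(1-\epsilon)K(T),c_\epsilon n\}\rfloor$. If $m<m_\epsilon$, then $n$ is bounded and a constant estimator suffices. Taking $\epsilon=1/2$ gives the first upper bound, and letting $\epsilon\downarrow0$ gives the second.

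The lower bound $(1-o(1))F_sL\,K(T)^{-s}$ follows from (7) and Theorem 3. Next take $k=k_0n$ in (12), with $k_0$ a large fixed integer. Let every $\varphi_t$ be the identity and $\alpha_t=-\pi/(2k)$. Since $\mathcal E(\pi/2)=0$, the two templates agree at all sampling times. The data laws coincide, so the risk is at least $cn^{-s}$. $\square$

### 4.3 Points placed after inspection

A person tracing an outline sees the noisy curve before marking any points. The next result shows that this dependence greatly increases the number of points needed.

**Theorem 5.** *Suppose that $\Sigma$ contains a spectrum satisfying (6). Let $T\to\infty$ and $n=n(T)$.*

*(a) If $\log n\ge(\log T)^{2/3}$, then $\mathcal R_{\rm ad}(n,T)\asymp K(\min\{n,T\})^{-s}$.*

*(b) If $n\ge T^{1/\beta}$, then $\mathcal R_{\rm ad}(n,T)\sim F_sL\,K(T)^{-s}$.*

*(c) For an arbitrary sequence $n(T)$, $\mathcal R_{\rm ad}(n,T)=O(K(T)^{-s})$ if and only if $\liminf\,\log n/\log T>0$.*

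The designs used in the lower bound are almost regular. Each sampling time is only $O(n^{-2})$ away from a uniformly shifted grid.

**Proof:** The upper bounds follow from Theorem 2 with $m=\lfloor(1-\epsilon)K(T_*)\rfloor$. Together with (7) and Theorem 3, this proves (b). For (a), it remains to show that, for large $n$,
$$\mathcal R_{\rm ad}(n,T)\ge cK(n)^{-s}\qquad\text{whenever }\log T\le(\log n)^{3/2}. \tag{14}$$
Fix a spectrum satisfying (6), an integer $C_1>2(3p+1)/\beta$ and a constant $C_0>6pC_1$. Put
$$M=n^{C_1},\qquad k=\lceil C_0K(n)\rceil,\qquad a_n=c_0^{1/2}n^{-3p}.$$
Then $M\ge n^3$ and $nM^{-\beta/2}=o(a_n)$.

*Step 1: a coupling.* We construct both processes (13) on one probability space, with the same $W$. Given $W$, obtain $V_+,V_-\in[0,2\pi)$ by applying their conditional quantile functions to a single independent uniform variable. Independently of these, draw $(Z_j)_{j\ne1}$. Let $J\in[M,2M]$ be the index at which $|Z_j|$ is largest in this range.

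Define $Y_+$ by (13). Define $Y_-$ by (13) with $Z_J$ replaced by $-Z_J$. The index $J$ depends only on the moduli of the $Z_j$, and their phases are uniform and independent of each other and of the moduli. The sign change therefore preserves the law of the sequence. Thus $Y_\pm$ is distributed as $(\Gamma_\pm+N)(\cdot+U)$, and
$$Y_+(\theta)-Y_-(\theta)=2Z_Je^{iJ\theta}+\varepsilon(\theta),\qquad|\varepsilon|+|\varepsilon'|\le C|V_+-V_-| . \tag{15}$$

*Step 2: a likely event.* Let $\Omega$ be the event that

1. $|W|\le(\log n)^{4/5}$ and $\|Y_\pm'\|_{\beta/2}\le n$;
2. $c_0^{1/2}(2M)^{-p}\le|Z_J|\le nM^{-1-\beta}$;
3. every interval $[\theta_l,\theta_l+2\pi n^{-2}]$ contains a point $\xi_l$ with $|Y_+'(\xi_l)|\ge a_n$.

By (5), the first condition fails with probability at most $C\exp\{-(\log n)^{8/5}/C\}$. By (6) and (4), the second fails with probability at most $(1-e^{-1})^M+(M+1)e^{-n^2/S}$.

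For the third, put $q=n^3$ and represent $Y_+$ in law as $\Gamma_+(\cdot+U)+N$. By (6), for $1\le j\le q$, we can split off from the coefficient $ijZ_j$ of $N'$ an independent circular normal term of variance $c_0q^{-2p}$. The discrete Fourier transform is a multiple of a unitary map. These terms therefore contribute independent circular normal variables of variance $qa_n^2$ to $Y_+'$ at the $q$ multiples of $2\pi/q$.

Given everything else, the events $|Y_+'|<a_n$ at those points are independent, and each has probability at most $1/q$. Every interval in the third condition contains at least $n$ of the points. So this condition fails with probability at most $nq^{-n}$. In the range of (14), we conclude that
$$T\,\mathbb P(\Omega^c)\to0 . \tag{16}$$

On $\Omega$, for large $n$, the variable $x$ of Lemma 4 satisfies $ex/k\le(\log n)^{-1/6}$. Hence
$$\sup|p_\pm-1|\le4(ex/k)^k\le4n^{-C_0/6}.$$
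The quantile coupling gives $|V_+-V_-|\le Cn^{-C_0/6}=o(M^{-p})$. Thus, uniformly on $\Omega$,
$$\sup(|\varepsilon|+|\varepsilon'|)=o(|Z_J|),\qquad J|Z_J|=o(a_n). \tag{17}$$

*Step 3: the curves cross near every grid point.* Work on $\Omega$ and fix $l$. Rotate the plane so that $Y_+'(\xi_l)$ is real and positive. By the Hölder bound, (15) and (17),
$$Y_\pm'(\theta)=(1+o(1))\,Y_+'(\xi_l),\qquad|\theta-\xi_l|\le4\pi/M .$$
On this interval, both arcs are graphs $g_\pm$ over the real axis, with slopes $o(1)$.

As $\theta$ runs through $[\xi_l-\pi/J,\xi_l+\pi/J]$, the main term of (15) makes a full turn. Let $\theta'$ and $\theta''$ be times at which it equals $2i|Z_J|$ and $-2i|Z_J|$. At either time, the real parts of $Y_+$ and $Y_-$ differ by $o(|Z_J|)=o(a_n/M)$. Hence $x'=\operatorname{Re}Y_+(\theta')$ and $x''=\operatorname{Re}Y_+(\theta'')$ lie in the domains of both graphs, and
$$(g_+-g_-)(x')=(2+o(1))|Z_J|,\qquad(g_+-g_-)(x'')=-(2+o(1))|Z_J| .$$
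By the intermediate value theorem, the graphs meet. So there are times $\tau_l^\pm$ with
$$Y_+(\tau_l^+)=Y_-(\tau_l^-),\qquad|\tau_l^\pm-\theta_l|\le7n^{-2}.$$
Taking the lexicographically smallest such pair makes the choice measurable.

*Step 4: sampling at the crossings.* Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. On $\Omega$ set
$$\psi_\pm(\theta)=\theta+\sum_{l=1}^n(\tau_l^\pm-\theta_l)\,\chi\big(n(\theta-\theta_l)\big),$$
interpreted cyclically. Off $\Omega$, let $\psi_\pm$ be the identity. Since $\psi_\pm'=1+O(1/n)$ and $\psi_\pm''=O(1)$, these are diffeomorphisms with $\|\log\psi_\pm'\|_{1/2}\le A$ for large $n$. On $\Omega$, the two vectors $\big(Y_\pm(\psi_\pm(\theta_l))\big)_{l\le n}$ are equal.

For either sign, this vector has the law of one curve's data in an adaptive design. Indeed, draw $N_t$ and $U_t$. Then draw $\psi_t$ from the conditional law of $\psi_\pm$ given $Y_\pm=(\Gamma_\pm+N_t)(\cdot+U_t)$. The map $\theta\mapsto\psi_t(\theta)+U_t$ can be written as $\varphi_t(\theta-\alpha_t)$ with $\varphi_t\in\Phi$.

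Do this independently for $t=1,\dots,T$. By (16), the total variation distance between the two data laws tends to zero. Le Cam's inequality and Lemma 3 give (14), and hence (a).

Finally, sufficiency in (c) follows from (a). For necessity, suppose that $\log n/\log T\to0$ along a subsequence. Let $n'$ be the smallest multiple of $n$ with $\log n'\ge(\log T)^{2/3}$. The grid of size $n$ is contained in that of size $n'$, so (14) gives
$$\mathcal R_{\rm ad}(n,T)\ge\mathcal R_{\rm ad}(n',T)\ge cK(n')^{-s}.$$
Since $K(n')/K(T)\le\frac32\log n'/\log T\to0$ along the subsequence, the risk is not $O(K(T)^{-s})$. $\square$

## 5 Discussion

We found the asymptotic minimax risk for a misaligned closed curve in stationary Gaussian noise, and the number of points per curve needed to reach it under three sampling schemes. Near the unit circle, unknown starting points limit the resolution to ripples of order $\log T/\log\log T$. No alignment procedure can remove this limit uniformly over the class.

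The same obstruction occurs in white noise. The proof of Theorem 3 does not use the variances of $Z_j$ for $j\ne1$, and it applies to the templates $Re^{i\theta}\pm bk^{-s}e^{ik\theta}$. These lie in a fixed Sobolev ball. After a relative shift $\tau$, their squared $L_2$ distance is proportional to
$$R^2|e^{i\tau}-1|^2+b^2k^{-2s}|e^{ik\tau}+1|^2\ge ck^{-2s}.$$
The polynomial rate modulo shifts expected in [4] therefore cannot hold uniformly over Sobolev balls when uniform shifts are allowed.

Our results concern the worst case and very large $T$; they do not say that additional points are useless for a given data set. The estimator requires the class constants and was designed for analysis rather than computation. It recovers the curve as a set, not its parametrisation or the noise spectrum.

Two questions remain open. One is the exact order of $\mathcal R_{\rm ad}$ when $\log n<(\log T)^{2/3}$. The other is the value of additional points when a landmark fixes the start of every curve.
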